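# Identifying Mixed Multinomial Logits on a Fixed Menu with Short Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed multinomial logit (MMNL) models are often learned from panels, in which each person chooses repeatedly from the same $M$ items. It is known that $2K-1$ choices per person identify any mixture of $K$ types, but this bound ignores the item features. We determine the required number of choices for every menu, up to a factor depending only on $M$. It is the shortest length at which every nonzero preference vector assigns at least $2K$ different total utilities to the possible choice histories. For almost every menu with $d$ features, the answer is $\Theta(K^{1/(M-d)})$. For rational features, it is $2K/w+O(1)$, where $w$ is the lattice width of the menu. Panels of the same order of length give Frank-Wolfe a parametric recovery guarantee without knowledge of $K$. If boundary types are admitted into the population, the requirement returns to $2K-1$ for almost every menu with $d\ge2$.

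## 1 Introduction

A multinomial logit model turns item features and a preference vector into choice probabilities. An MMNL model describes a population with several preference vectors. Market shares generally do not determine these vectors, which is one reason to follow the same people over time.

Hu, Simchi-Levi and Yan [2022] learn the individual types from such panels. Their method compares people's empirical choice distributions, and its guarantee asks for histories of length at least of order $\epsilon^{-2}$ at accuracy $\epsilon$. They also assume $K\le M$. Their setting suggests a question that we have not seen asked: *on a given menu, how do the item features determine the length of history needed to identify $K$ types?*

We make three contributions. First, we answer the question for every menu and every $K$, up to a factor depending only on $M$. Up to that factor, the hardest populations have preference vectors on a single line. Second, whenever the answer is linear in $K$, we determine it up to an additive constant. Third, we turn identification into a finite-sample guarantee for Frank-Wolfe.

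### 1.1 Preliminaries

The $M\ge2$ items have features $z_1,\dots,z_M$ that affinely span $\mathbb R^d$, with $d\ge1$. Translating all features does not change the model, so we set $z_M=0$. A person of type $\beta\in\mathbb R^d$ chooses item $j$ with probability

$$q_j(\beta)=\frac{\exp(\beta^\top z_j)}{W(\beta)},\qquad W(\beta)=\sum_{i=1}^M\exp(\beta^\top z_i).$$

The map $\beta\mapsto q(\beta)$ is injective, and we write $\mathcal P$ for its image. Points of $\overline{\mathcal P}\setminus\mathcal P$ are called *boundary types*. Each has a zero coordinate.

A person draws $q$ from a mixing distribution $\mu$ and then makes $T$ independent choices. The history has law

$$P_T(\mu)=\int q^{\otimes T}\,d\mu(q).$$

Let $T^*(K)$ be the least $T$ for which $P_T$ is injective on distributions with at most $K$ atoms in $\mathcal P$. Longer panels also identify these distributions, by marginalization. No separation or genericity is assumed of the types.

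### 1.2 Background

#### 1.2.1 Related Work

For unrestricted components, the sharp threshold is $2K-1$. See Teicher [1963] for binomial mixtures, and Rabani et al. [2014] and Vandermeulen and Scott [2019] for general ones. Grün and Leisch [2008] give identifiability conditions for logit mixtures with covariates.

The closest improvement is due to Vandermeulen and Saitenmacher [2022]. If every $r$ components are linearly independent, then $T\ge(2K-1)/(r-1)$ suffices, and this is sharp under that hypothesis alone. Since $r\le M$, their bound is linear in $K$ on every fixed menu. Ours is sublinear for almost every menu with $M\ge d+2$.

Bing et al. [2024] establish asymptotic identifiability of softmax mixtures as the number of random items grows. We keep the menu fixed and let the number of types grow.

#### 1.2.2 Polynomial Interpolation

Our proof is an interpolation argument, and it borrows several ideas. The descent through varieties of decreasing dimension is the method of Angehrn and Siu [1995]. Our Hilbert function estimate is a special case of Chardin and Philippon [1999]. The counting step uses the Rolle argument of Khovanskii [1991], keeping track of the degree of a variety as Barone and Basu [2016] and Walsh [2020] do for polynomial equations. The extraction of a direction at infinity follows the idea of logarithmic limit sets [Bergman, 1971]. Exponents defined by ranks of projected groups also occur in the zero estimates of Masser [1981].

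#### 1.2.3 Motivation

Recruiting more people cannot compensate for a panel shorter than $T^*(K)$. This threshold depends strongly on the features. Take four items with features $(0,0)$, $(1,0)$, $(0,1)$ and $(a,b)$. Our results give the following.

| $(a,b)$ | $T^*(K)$ |
|---|---|
| $(1,1)$ | $2K-1$ |
| $(-1,-1)$ | $K+O(1)$ |
| $(\sqrt2,\sqrt3)$ | $\Theta(\sqrt K)$ |

### 1.3 Main Results

**Definition 1.** *For $v\in\mathbb R^d\setminus\{0\}$, let*

$$S_v(T)=\{v^\top(z_{j_1}+\dots+z_{j_T}):j_1,\dots,j_T\in[M]\}.$$

*Set $\sigma(T)=\min_{v\neq0}|S_v(T)|$ and $\tau(m)=\min\{T\ge0:\sigma(T)\ge m\}$.*

We have $\sigma(0)=1$. Also $\sigma$ is strictly increasing, since every $S_v(1)$ has at least two elements.

**Theorem 1.** *There is an integer $C_M$, depending only on $M$, such that for every menu and every $K\ge1$,*

$$\tau(2K)\le T^*(K)\le C_M\,\tau(2K).$$

*More generally, any $m$ distinct logit vectors have linearly independent $T$-th tensor powers when $T\ge C_M\tau(m)$.*

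The growth rate is therefore governed by the integer

$$\rho=\min_{v\ne0}\ \dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{v^\top z_1,\dots,v^\top z_M\}.$$

**Corollary 1.** *On every fixed menu, $T^*(K)=\Theta(K^{1/\rho})$. Always $1\le\rho\le M-d$, and $\rho=M-d$ for Lebesgue-almost every menu.*

The case $\rho=1$ includes all rational features. In this case define the *lattice width*

$$w=\min\Big\{\max_jv^\top z_j-\min_jv^\top z_j:\ v\ne0,\ v^\top z_j\in\mathbb Z\text{ for all }j\Big\}.$$

**Theorem 2.** *Suppose $\rho=1$. For all $K$ sufficiently large in terms of $M$ and $w$,*

$$\frac{2K-1}{w}\le T^*(K)\le\frac{2K}{w}+3Mw.$$

*The lower bound holds for every $K$.*

Section 2 gives the consequences for learning. Section 3 describes a general interpolation construction, and Section 4 applies it to logits. Proofs not given there are in Appendix A.

## 2 Frank-Wolfe on Short Panels

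Let $y$ be the empirical distribution of $N$ independent histories. We apply the conditional gradient approach of Jagabathula et al. [2020] to whole histories:

$$\min\ \tfrac12\|g-y\|^2\quad\text{over}\quad g\in\operatorname{Conv}\{q^{\otimes T}:q\in\overline{\mathcal P}\}.\tag{1}$$

Norms are Euclidean. Every iterate has the form $P_T(\hat\mu)$ for a finite mixture $\hat\mu$. Let the true mixture $\mu$ have distinct atoms $q_1,\dots,q_K\in\mathcal P$ and weights $\alpha_k>0$. Let $\pi(q)$ index the atom nearest to $q$, with ties broken by index.

**Theorem 3.** *Suppose $T\ge2C_M\tau(K)+2$. There is $c=c(\mu,T)$ such that, for every distribution $\hat\mu$ on the probability simplex and every $k$, each of*

$$\int\|q-q_{\pi(q)}\|^2d\hat\mu,\qquad|\hat\mu(\pi^{-1}(k))-\alpha_k|,\qquad\Big\|\int_{\pi^{-1}(k)}(q-q_k)\,d\hat\mu\Big\|$$

*is at most $c\,\|P_T(\hat\mu)-P_T(\mu)\|$. For the output of $N$ Frank-Wolfe iterations on (1), with exact linear minimization, these quantities are $O_{\mu,T}\big(\sqrt{\log(e/\gamma)/N}\big)$ with probability at least $1-\gamma$.*

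Thus $O_{\mu,T}(\epsilon^{-2}\log(e/\gamma))$ people suffice to bring the weight and mean of each cluster of output types within $\epsilon$ of the truth. The panel length does not depend on $\epsilon$. The first bound also shows that boundary types receive total weight $O_\mu(\epsilon)$.

**Discussion.** Boundary types may therefore stay in the search space. Allowing them in the true population is more costly.

**Proposition 1.** *Suppose an edge of $\operatorname{Conv}\{z_j\}$ contains exactly two items, as holds for almost every menu with $d\ge2$. Then identifying all mixtures of at most $K$ points of $\overline{\mathcal P}$ requires exactly $2K-1$ choices.*

## 3 Isolating Polynomial Construction

Put $n=M-1$ and use the odds $x_j(\beta)=q_j/q_M=\exp(\beta^\top z_j)$, $j\le n$, as coordinates. The logit vectors become the manifold

$$\Lambda=\{x(\beta):\beta\in\mathbb R^d\}=\{x\in\mathbb R^n_{>0}:\ell_1(x)=\dots=\ell_{n-d}(x)=0\},$$

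where each $\ell_i$ is linear in $(\log x_1,\dots,\log x_n)$. The entries of $q^{\otimes T}/q_M^T$ are the monomials in $x$ of degree at most $T$.

Call a nonempty finite set $X$ *$T$-dependent* if there are coefficients $c_x$, all nonzero, with $\sum_{x\in X}c_xf(x)=0$ whenever $\deg f\le T$. The support of any nontrivial linear relation among the tensors $q^{\otimes T}$ is such a set. A polynomial *isolates* a point of $X$ if it is nonzero there and vanishes on the rest of $X$. If $X$ is $T$-dependent, every isolating polynomial has degree greater than $T$. Our task is to construct one of low degree.

Polynomials have complex coefficients unless called real, and $Z(\cdot)$ denotes a zero set in $\mathbb C^n$. The letter $C$ denotes constants depending only on $n$.

### 3.1 Regular Varieties

For a variety $V$, let $H_V(t)$ be the dimension of the space of restrictions to $V$ of polynomials of degree at most $t$.

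**Definition 2.** *An irreducible variety $V\subset\mathbb C^n$ of dimension $k\ge1$ is $\delta$-regular if it has $e=n-k$ real equations $g=(g_1,\dots,g_e)$ of degree at most $\delta$ that vanish on $V$ and have independent differentials at some point of $V$.*

Here $\delta$ is a positive integer. The set $Z(g)$ may have other components. We allow $V=\mathbb C^n$, with no equations.

**Lemma 1.** *Let $V$ be $\delta$-regular, of dimension $k$ and degree $D$. There is a real linear combination $J$ of the maximal minors of the Jacobian of $g$, not identically zero on $V$, and a polynomial $h$ of degree at most $n\delta$, such that $h=J$ on $V$ and $h=0$ on $Z(g)\setminus V$. Moreover,*

$$H_V(t+n\delta)\ge D\binom{t+k}{k}\qquad(t\ge0).\tag{2}$$

When $g$ vanishes on $X$, we write

$$X'=\{x\in X:h(x)\ne0\}=\{x\in X\cap V:J(x)\neq0\}.$$

### 3.2 Dimension Descent

The next lemma shows that regular varieties are the only obstruction to isolating a point.

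**Lemma 2.** *Let $X\subset\mathbb R^n$ be finite and nonempty, let $A,\delta_0\ge1$ be integers, and put $\kappa=(nA+1)^n$. At least one of the following holds.*

1. *A polynomial of degree at most $\kappa\delta_0$ isolates a point of $X$.*
2. *For some $\delta\in[\delta_0,\kappa\delta_0]$ there is a $\delta$-regular variety $V$, with equations vanishing on $X$, such that every polynomial of degree at most $A\delta$ vanishing on $X$ also vanishes on $V$.*

## 4 Theory of the Panel Length

To exclude the second alternative, we examine how $V$ can meet $\Lambda$.

**Discrete Intersections.** The number of isolated intersection points has at most the order of the interpolation capacity in (2).

**Lemma 3.** *In the setting of Lemma 1, at most $CD\delta^k$ isolated points of $V\cap\Lambda$ satisfy $J\ne0$.*

**Lemma 4.** *There is an integer $A\ge n$, depending only on $n$, with the following property. Let $X\subset\Lambda$ be finite, and let $V$ be $\delta$-regular with equations vanishing on $X$. If $V\cap\Lambda$ is discrete or $H_V(\delta)>|X|$, then some polynomial of degree at most $A\delta$ vanishes on $X$ but not on all of $V$.*

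**Non-Discrete Intersections.** These account for the appearance of total utilities.

**Lemma 5.** *Let $V\subset\mathbb C^n$ be a variety. If $V\cap\Lambda$ is not discrete, there is $v\ne0$ with $H_V(t)\ge|S_v(t)|$ for every $t$.*

**Proof of the Upper Bound in Theorem 1.** The case $m=1$ is trivial. Let $m\ge2$, and suppose $X\subset\Lambda$ is $T$-dependent with $|X|\le m$. Set $\delta_0=\tau(m)+1\le2\tau(m)$, so that $\sigma(\delta_0)>m$. Apply Lemma 2 with the constant $A$ of Lemma 4.

For $\delta\ge\delta_0$, Lemma 5 shows that every variety either meets $\Lambda$ discretely or has $H_V(\delta)>m$. Lemma 4 therefore excludes the second alternative. The first gives $T<2\kappa\tau(m)$, which proves linear independence with $C_M=2\kappa$. Applying this to the at most $2K$ atoms of two mixtures bounds $T^*(K)$. $\square$

**The Leading Constant.** For Theorem 2 we run the descent at degree about $\sqrt{|X|}$, where only curves can obstruct it. On a curve, the cost of isolation is known precisely enough.

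**Lemma 6.** *Let $V$ be a $\delta$-regular curve of degree $D$, with equations vanishing on a finite set $X$. If $X'\ne\emptyset$, a polynomial of degree at most $|X'|/D+3n\delta$ isolates a point of $X$.*

## 5 Conclusion

On a fixed menu, the panel length needed for identification is determined, up to a constant factor, by counting total utilities along one direction. The constant is uniform in the features, so the result also applies to features recorded with finite precision.

The constant $C_M$ from our proof is very large. The results describe many types on a fixed menu and do not improve on $2K-1$ when $K\le M$. Some constant is necessary. For a generic menu with $M=5$ and $d=2$, we have $\tau(4)=1$, but four market shares cannot identify the five parameters of a two-type mixture. We leave open whether the constant can depend on $d$ alone, and what the leading constant is when $\rho\ge2$. Theorem 3 makes no claim about the cost of the linear minimization step.

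## A Proofs

### A.1 Proofs for the Construction

#### A.1.1 Proof of Lemma 1

The case $V=\mathbb C^n$ is immediate, with $h=J=1$. Otherwise choose generic real linear coordinates $(u,y)\in\mathbb C^k\times\mathbb C^e$. Then $J=\det(\partial g/\partial y)$ is not identically zero on $V$, and the projective closure of $V$ misses the subspace $\{u=0\}$ at infinity. Consequently $u:V\to\mathbb C^k$ is finite of degree $D$, and $\|y\|=O(1+\|u\|)$ on $V$.

Write $g(u,y)-g(u,y')=\Phi(u,y,y')(y-y')$, where

$$\Phi=\int_0^1\partial_yg\big(u,y'+s(y-y')\big)\,ds.$$

The Bézoutian $B=\det\Phi$ has degree at most $n\delta$. If $(u,y)$ and $(u,y')$ both lie in $Z(g)$, then $B=0$ when $y\ne y'$, and $B=J(u,y)$ when $y=y'$.

For $u$ outside a hypersurface, the fiber of $V$ consists of $D$ distinct points $y^1(u),\dots,y^D(u)$, locally holomorphic in $u$. Define

$$h(u,y)=\sum_{i=1}^DB(u,y,y^i(u)).$$

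This function is $O((1+\|u\|+\|y\|)^{n\delta})$. By Riemann's extension theorem and Liouville's theorem, it is a polynomial of degree at most $n\delta$. Passing to limits shows that for every $u$ it is a sum of terms $B(u,y,y')$ with $(u,y')\in V$. Hence $h=0$ on $Z(g)\setminus V$. Also $h=J$ on a dense subset of $V$, and so on all of $V$.

For (2), fix a generic $u_0$, so that $J\ne0$ on its fiber. Consider the polynomials

$$u^aB(u_0,y,y^i(u_0)),\qquad|a|\le t,\quad1\le i\le D.$$

The matrix $\big(B(u_0,y^j(u),y^i(u_0))\big)_{i,j}$ is diagonal and invertible at $u=u_0$, so it is invertible nearby. A relation $\sum_if_i(u)B(u_0,y,y^i(u_0))=0$ on $V$ therefore forces every $f_i$ to vanish near $u_0$, hence identically. The displayed polynomials are thus independent on $V$. $\square$

#### A.1.2 Proof of Lemma 2

We first recall the facts needed about multiplier ideals [Lazarsfeld, 2004, Chapter 9]. Let $\mathfrak a=\prod_i\mathfrak a_i^{c_i}$ be a formal product with positive rational exponents, where $\mathfrak a_i\neq0$ is generated by real polynomials of degree at most $d_i$. Call $\sum_i c_id_i$ its *cost*.

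On a log resolution $\nu$, write $k_E$ for the coefficient of a prime divisor $E$ in the relative canonical divisor, and put $\operatorname{ord}_E\mathfrak a=\sum_i c_i\operatorname{ord}_E\mathfrak a_i$. The multiplier ideal

$$\mathcal J(\mathfrak a)=\{f:\operatorname{ord}_Ef\ge\lfloor\operatorname{ord}_E\mathfrak a\rfloor-k_E\text{ for all }E\}$$

is independent of the resolution and invariant under complex conjugation. Its zero set is the union of the sets $\nu(E)$ with $\operatorname{ord}_E\mathfrak a\ge k_E+1$.

The product $\mathfrak a$ is *log canonical* (lc) at $x$ if $\operatorname{ord}_E\mathfrak a\le k_E+1$ whenever $x\in\nu(E)$. This also is independent of the resolution. Near an lc point, each nontrivial condition defining $\mathcal J(\mathfrak a)$ just asks for vanishing on some $\nu(E)$. Thus $\mathcal J(\mathfrak a)$ is radical near that point.

Extend each $\mathfrak a_i$ to $\mathbb P^n$ by homogenizing its generators to degree $d_i$. If the cost is at most an integer $\delta$, Nadel's vanishing theorem [Lazarsfeld, 2004, §9.4] states that

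$$H^j(\mathbb P^n,\mathcal J(\mathfrak a)(s))=0\qquad(j>0,\ s\ge\delta-n).$$

This has two consequences.

- **(N1)** By Castelnuovo–Mumford regularity, $\mathcal J(\mathfrak a)$ is generated in degree at most $\delta$. The generators can be taken real.
- **(N2)** Forms of degree $\delta$ surject onto the sections of $\mathcal O(\delta)$ on the zero scheme of $\mathcal J(\mathfrak a)$. So if $x$ is an isolated point of $Z(\mathcal J(\mathfrak a))$, some polynomial of degree at most $\delta$ is nonzero at $x$ and vanishes on the rest of that set.

Assume that alternative 2 fails, and put $\delta_i=(nA+1)^i\delta_0$. For $i=1,\dots,n$ we construct $\mathfrak a$ of cost at most $\delta_i$ such that:

- $X\subset Z(\mathcal J(\mathfrak a))$;
- the set $X_0$ of points of $X$ at which $\mathfrak a$ is lc is nonempty;
- $Z(\mathcal J(\mathfrak a))$ has dimension at most $n-i$ at each point of $X_0$.

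For $i=n$, (N2) then gives alternative 1.

**First stage.** Since $\mathbb C^n$ is $\delta_0$-regular, a nonzero polynomial $f$ of degree at most $A\delta_0$ vanishes on $X$. As $X$ is real, we may take $f$ real. For $x\in X$, let $c_x$ be the largest exponent for which $(f)^{c_x}$ is lc at $x$. It is positive and rational. It is at most $n$, as the blowup of $x$ shows. Take $\mathfrak a=(f)^{\max_xc_x}$.

**From stage $i<n$ to stage $i+1$.** Let $V$ be a positive-dimensional component of $Z(\mathcal J(\mathfrak a))$ through a point of $X_0$. The ideal is radical near that point, so it agrees with the ideal of $V$ at a general point of $V$. By (N1), $V$ is $\delta_i$-regular, with equations vanishing on $X$. Hence some $f_V$ of degree at most $A\delta_i$ vanishes on $X$ but not on all of $V$.

Let $\mathfrak b$ be generated by $\mathcal J(\mathfrak a)$ and the real and imaginary parts of all these $f_V$. It is generated in degree at most $A\delta_i$ and vanishes on $X$. Its zero set has dimension at most $n-i-1$ at each point of $X_0$.

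Work on a common log resolution. Choose a rational $\varepsilon\in(0,1)$ so small that $\mathfrak a^{1-\varepsilon}$ is still not lc at any point of $X\setminus X_0$. For $x\in X_0$, the largest $c$ for which $\mathfrak a^{1-\varepsilon}\mathfrak b^c$ is lc at $x$ is

$$c_x=\min_{E:\ x\in\nu(E),\ \operatorname{ord}_E\mathfrak b>0}\frac{k_E+1-(1-\varepsilon)\operatorname{ord}_E\mathfrak a}{\operatorname{ord}_E\mathfrak b}.$$

Again $c_x$ is rational and $0<c_x\le n$. Put $c=\max_{x\in X_0}c_x$ and $\mathfrak a'=\mathfrak a^{1-\varepsilon}\mathfrak b^c$. Its cost is at most $\delta_i+nA\delta_i=\delta_{i+1}$.

Every point of $X$ lies in $Z(\mathcal J(\mathfrak a'))$. The lc points of $\mathfrak a'$ in $X$ are those $x\in X_0$ with $c_x=c$. Near them $\mathcal J(\mathfrak a^{1-\varepsilon})$ is trivial, so $Z(\mathcal J(\mathfrak a'))\subset Z(\mathfrak b)$ locally. This gives all three properties. $\square$

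### A.2 Proofs for the Panel Length

#### A.2.1 Proof of Lemma 3

The set $Z(g)\setminus Z(J)$ is a complex $k$-manifold, and $V\setminus Z(J)$ is open and closed in it. Therefore

$$Y=\{x\in V\cap\mathbb R^n_{>0}:J(x)\ne0\}$$

is a real $k$-manifold, possibly empty. It is locally defined by $g=0$ and is closed in $\{x>0,\ J\ne0\}$. Write $\theta F=(x_1\partial_1F,\dots,x_n\partial_nF)$.

**Step 1: nondegenerate solutions.** For $\Delta\ge\delta$ and $0\le j\le k$, consider systems on $Y$ of the form

$$f_1=\dots=f_{k-j}=0,\qquad\lambda_1=\dots=\lambda_j=0,\tag{3}$$

where the $f_i$ are real polynomials of degree at most $\Delta$ and the $\lambda_i$ are real affine functions of $\log x$. A solution is nondegenerate if the $k$ differentials are independent on $Y$ there. Let $N_j(\Delta)$ be the supremum of the number of nondegenerate solutions over such systems.

When $j=0$, these solutions are isolated in $V\cap Z(f)$. Bézout's inequality gives $N_0(\Delta)\le D\Delta^k$.

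For $j\ge1$, let $P$ be the determinant with rows $\theta g$, $\theta f$ and $\theta\lambda$. The rows $\theta\lambda$ are constant, so $P$ is a polynomial of degree at most $n\Delta$. A solution is nondegenerate exactly when $P\neq0$, and we may assume that $P$ is not the zero polynomial. The set

$$\Gamma=\{x\in Y:P\ne0,\ f=0,\ \lambda_1=\dots=\lambda_{j-1}=0\}$$

is a smooth curve on which $\lambda_j$ has no critical point. Each component is therefore a noncompact arc containing at most one solution.

Put $R=x_1\cdots x_nJP$, $r=\deg R+1$ and $\varphi=R^2/(1+\|x\|^2)^r$. The function $\varphi$ is positive on $\Gamma$, and $\Gamma\cap\{\varphi\ge\eta\}$ is compact for every $\eta>0$. Hence $\varphi$ has infimum zero on each arc.

Given finitely many nondegenerate solutions, choose a regular value $\eta>0$ of $\varphi|_\Gamma$ below the values of $\varphi$ at all of them. Each of their arcs contains a point with $\varphi=\eta$. That point is a nondegenerate solution of (3) with $\lambda_j$ replaced by

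$$R^2-\eta(1+\|x\|^2)^r,$$

a polynomial of degree at most $8n\Delta$. Thus $N_j(\Delta)\le N_{j-1}(8n\Delta)$, and by induction

$$N_j(\Delta)\le(8n)^{jk}D\Delta^k.\tag{4}$$

**Step 2: isolated points.** Take finitely many isolated points $p_1,\dots,p_s$ of $V\cap\Lambda$ in $Y$. Choose disjoint compact neighborhoods $U_i\subset Y$ with $U_i\cap\Lambda=\{p_i\}$. For small $\varepsilon_1,\dots,\varepsilon_{n-d}>0$, the set

$$Y_\varepsilon=\{x\in Y:|\ell_a(x)|\le\varepsilon_a\text{ for all }a\}$$

misses the boundary in $Y$ of every $U_i$.

By Sard's theorem, we can choose $\varepsilon$ so that, for every index set $I$ and every choice of signs, $(\pm\varepsilon_a)_{a\in I}$ is a regular value of $(\ell_a)_{a\in I}$ on $Y$. The at most $3^n$ resulting level sets are manifolds of dimension $k-|I|$, or empty. A generic linear function $\psi$ is Morse on all of them.

A minimizer of $\psi$ on $U_i\cap Y_\varepsilon$ is a critical point on the level set given by its active constraints. So $s$ is at most the total number of critical points on these level sets.

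Consider one such critical point, with $|I|=j$. The matrix with rows $\theta g$ and $\theta\ell_a$, $a\in I$, has a nonzero maximal minor there, on a column set $Q$. The $k-j$ functions $\log x_b$, $b\notin Q$, are local coordinates on the level set. Append the row $\theta\psi$, and let $f_b$ be the minor on the columns $Q\cup\{b\}$. It is a polynomial of degree at most $e\delta+1\le n\delta$.

On the level set, $f_b$ equals, up to sign, the nonzero minor times the derivative of $\psi$ in the local coordinate $\log x_b$. Since $\psi$ is Morse, the critical point is a nondegenerate solution of

$$f_b=0\quad(b\notin Q),\qquad\ell_a=\pm\varepsilon_a\quad(a\in I).$$

There are at most $6^n$ such systems. Applying (4) with $\Delta=n\delta$ gives $s\le CD\delta^k$. $\square$

#### A.2.2 Proof of Lemma 4

If $V\cap\Lambda$ is discrete, Lemma 3 gives $|X'|\le C_1D\delta^k$ for an integer $C_1\ge1$ depending only on $n$. With $t=nC_1\delta$, inequality (2) gives

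$$H_V(t+n\delta)>D(t/k)^k\ge|X'|.$$

Under the other hypothesis, $H_V(\delta)>|X'|$. In both cases, linear algebra provides $f$ of degree at most $n(C_1+1)\delta$ that vanishes on $X'$ but not on all of $V$. The product $hf$ vanishes on $X$. It does not vanish identically on $V$, because $V$ is irreducible. Take $A=n(C_1+2)$. $\square$

#### A.2.3 Proof of Lemma 5

The map $\beta\mapsto x(\beta)$ is a homeomorphism from $\mathbb R^d$ onto $\Lambda$ and extends holomorphically to $\mathbb C^d$. The closed analytic set $\{\beta\in\mathbb C^d:x(\beta)\in V\}$ thus has a non-isolated point. Let $\Omega$ be an irreducible component of positive dimension.

We claim that $\operatorname{Re}\beta$ is unbounded on $\Omega$. Suppose not, and consider $F(\beta)=\exp(\sum_i\beta_i^2)$. Since

$$|F(\beta)|=\exp(\|\operatorname{Re}\beta\|^2-\|\operatorname{Im}\beta\|^2),$$

the functions $F$ and $\beta_iF$ tend to zero at infinity on the closed set $\Omega$. Each attains its maximum modulus there, so each is constant by the maximum principle. As $F\ne0$, every $\beta_i$ is constant on $\Omega$, a contradiction.

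Choose a sequence $\beta^{(r)}\in\Omega$ with $R_r=\|\operatorname{Re}\beta^{(r)}\|\to\infty$ and $\operatorname{Re}\beta^{(r)}/R_r\to v$. For each $s\in S_v(t)$, choose a monomial $x^a$ with $|a|\le t$ and $\sum_ja_jv^\top z_j=s$. Its modulus at $x(\beta^{(r)})\in V$ is $\exp(R_r(s+o(1)))$. In any nontrivial combination of these monomials, the term with the largest $s$ eventually dominates the others. They are therefore independent on $V$. $\square$

#### A.2.4 Proof of Lemma 6

Put $t=\lfloor|X'|/D\rfloor$. By (2), $H_V(t+n\delta)\ge D(t+1)>|X'|$. So some $g_n$ of degree at most $t+n\delta$ vanishes on $X'$ but not on all of $V$. Fix $x\in X'$. Since $Z(g)=V$ near $x$, the point $x$ is an isolated zero of $G=(g_1,\dots,g_n)$.

As in Lemma 1, write $G(y)-G(p)=\Phi(y,p)(y-p)$. Use the Grothendieck residue at $p=x$ to define

$$f(y)=\operatorname{Res}_{p=x}\frac{\det\Phi(y,p)\,dp_1\wedge\dots\wedge dp_n}{g_1(p)\cdots g_n(p)}.$$

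This is a polynomial of degree at most $t+2n\delta$. We use two standard facts [Griffiths and Harris, 1978, §5.1]. The residue vanishes if the numerator lies in the local ideal of $G$. By the transformation law, it equals one if the numerator is $\det\Psi(p)$, where $G(p)=\Psi(p)(p-x)$.

The second fact gives $f(x)=1$. If $y\in X'\setminus\{x\}$, Cramer's rule puts $(y_i-p_i)\det\Phi(y,p)$ in the ideal of $G(p)$ for every $i$. For some $i$, the factor $y_i-p_i$ is a unit at $p=x$, so the first fact gives $f(y)=0$. Hence $hf$ isolates $x$ in $X$. $\square$

#### A.2.5 Proof of the Lower Bound in Theorem 1

Let $T<\tau(2K)$, and choose $v$ with $s=|S_v(T)|\le2K-1$. Fix real numbers $b_0<\dots<b_s$. The generalized Vandermonde matrix $(e^{ab_i})$, with rows indexed by $a\in S_v(T)$ in increasing order, has positive maximal minors. Its kernel contains a vector $(c_0,\dots,c_s)$ with strictly alternating signs. Then

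$$\sum_{i=0}^sc_iW(b_iv)^T\,q(b_iv)^{\otimes T}=0.$$

Summing all entries shows that the positive and negative coefficients have equal total mass. There are at most $K$ of each. After normalization, they define two different mixtures with the same panel law. $\square$

#### A.2.6 Proof of Corollary 1

For each $v\ne0$, at least $\rho$ of the numbers $v^\top z_j$ are rationally independent. Together with $z_M=0$, they give $|S_v(T)|\ge\binom{T+\rho}{\rho}$. For a minimizing $v$, the numbers $v^\top z_j$ generate a group isomorphic to $\mathbb Z^\rho$, in which $S_v(T)$ lies in a box of side $O(T)$. So $\sigma(T)=\Theta(T^\rho)$, and Theorem 1 gives the growth rate.

Since the features span $\mathbb R^d$, we have $\rho\ge1$. Taking $v$ orthogonal to $z_1,\dots,z_{d-1}$ gives $\rho\le n-d+1=M-d$.

If $\rho\le n-d$, then for some $v\ne0$ the numbers $v^\top z_1,\dots,v^\top z_n$ satisfy $d$ independent integer relations. Thus $\det\big(U[z_1\cdots z_n]^\top\big)=0$ for some $U\in\mathbb Z^{d\times n}$ of rank $d$. For each of the countably many such $U$, this is a nontrivial polynomial equation in the features. The exceptional menus therefore have measure zero. $\square$

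### A.3 Proof of Theorem 2

A direction attaining $w$ has $|S_v(T)|\le wT+1$. Theorem 1 then gives the lower bound.

For the upper bound, we first note that

$$\liminf_{t\to\infty}|S_v(t)|/t\ge w\qquad\text{for every }v\ne0.\tag{5}$$

If the numbers $v^\top z_j$ have rational rank at least two, the growth is at least quadratic. Otherwise, scale and translate them to integers with minimum $0$, greatest common divisor $1$ and maximum $w'\ge w$. For some $t_0$, sums of $t_0$ of these integers cover all residues modulo $w'$. Adding copies of $0$ and $w'$ gives $|S_v(t)|\ge w'(t-t_0+1)$, which proves (5).

Now suppose that $T\ge2K/w+3nw$ and that $X\subset\Lambda$ is $T$-dependent, with $m=|X|\le2K$. A product of $m-1$ affine functions isolates a point, so $m>T$. Thus $m$ is large when $K$ is large, and $T\ge m/w+3nw$.

**Finding a curve.** Apply Lemma 2 with $\delta_0=\lceil\sqrt{2m}\,\rceil$ and the constant $A$ of Lemma 4. Alternative 1 would give $T\le C\sqrt m$, which is false for large $m$. So alternative 2 holds for some $V$ and some $\delta$ with $\delta_0\le\delta\le C\sqrt m$.

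By Lemma 4, $V\cap\Lambda$ is not discrete and $H_V(\delta)\le m$. If $\dim V\ge2$, two coordinates would be algebraically independent on $V$, giving $H_V(\delta)\ge\binom{\delta+2}2>m$. Hence $V$ is a curve. Lemma 5 and (5) show that its degree $D=\lim_{t\to\infty} H_V(t)/t$ is at least $w$.

Also $X'\ne\emptyset$, since otherwise $h$ would contradict alternative 2. Lemma 6 now gives

$$\frac mw\le T<\frac{|X\cap V|}{D}+C\sqrt m.$$

For large $m$, this forces $D=w$ and $|X\setminus V|\le Cw\sqrt m$.

**Removing the error term.** A variety of degree $w$ is cut out by polynomials of degree at most $w$, and their differentials span its conormal space at each smooth point. These polynomials are the equations of cones over the variety [Mumford, 1970].

If $y\in X\setminus V$, take such a polynomial that is nonzero at $y$. Multiply it by affine functions that vanish at the other points of $X\setminus V$ but not at $y$. The product isolates $y$ and has degree at most $w+Cw\sqrt m<T$, a contradiction. So $X\subset V$.

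The irreducible curve $V$ has infinitely many real points, so it equals its complex conjugate. Taking real and imaginary parts of the cone equations shows that $V$ is $w$-regular, with equations vanishing on $X$. For these equations, $h$ vanishes at no more than $nw^2$ points of $V$, by Bézout's inequality. The new set $X'$ is thus nonempty for large $m$. Lemma 6 gives $T<m/w+3nw$, a contradiction.

It follows that $T^*(K)\le\lceil2K/w\rceil+3nw\le2K/w+3Mw$. $\square$

### A.4 Proof of Theorem 3

We use polynomial certificates of the kind familiar from super-resolution [de Castro and Gamboa, 2012; Fernandez-Granda, 2013]. Put $t=C_M\tau(K)$. By Theorem 1, there are real forms $p_k$ of degree $t$ with $p_k(q_l)=\mathbf 1_{\{k=l\}}$.

Let $\eta=\|P_T(\hat\mu)-P_T(\mu)\|$. On the simplex, any polynomial of degree at most $T$ is a linear function of $q^{\otimes T}$. Its integrals under $\hat\mu$ and $\mu$ therefore differ by $O(\eta)$, with a constant depending on the polynomial and $T$.

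Write $r(q)=\|q-q_{\pi(q)}\|$, so that $r^2\le2$. By Cauchy–Schwarz,

$$F_0=\sum_kp_k^2\|q-q_k\|^2+2\Big(1-\sum_kp_k\Big)^2\ge\frac{r^2}{K+1}.$$

The polynomial $F_0$ has degree at most $2t+2\le T$ and vanishes at every $q_k$. Hence $\int r^2d\hat\mu=O(\eta)$.

Next define

$$F_k=p_k^2\big(1-2\nabla p_k(q_k)^\top(q-q_k)\big),\qquad G_k=p_k^2\,(q-q_k).$$

Taylor expansion at the nearest atom gives, uniformly on the simplex,

$$F_k=\mathbf 1_{\{\pi(q)=k\}}+O(r^2),\qquad G_k=\mathbf 1_{\{\pi(q)=k\}}(q-q_k)+O(r^2).$$

Since $\int F_k\,d\mu=\alpha_k$ and $\int G_k\,d\mu=0$, integration proves the other two bounds.

For the sampling statement, $\mathbb E\|y-P_T(\mu)\|\le N^{-1/2}$, and changing one history changes this norm by at most $\sqrt2/N$. By McDiarmid's inequality, with probability at least $1-\gamma$,

$$\|y-P_T(\mu)\|\le\frac{1+\sqrt{\log(1/\gamma)}}{\sqrt N}.$$

The feasible set of (1) has squared diameter at most $2$. After $N$ iterations, Frank-Wolfe is therefore within $4/(N+2)$ of the optimal value [Jaggi, 2013, Theorem 1]. Since $P_T(\mu)$ is feasible,

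$$\eta\le2\|y-P_T(\mu)\|+\sqrt{8/(N+2)}.$$

This gives the stated rate. $\square$

### A.5 Proof of Proposition 1

Let the linear functional $u$ be maximized exactly on the edge, whose endpoints are $z_i$ and $z_j$. As $s\to\infty$, the vector $q(su+b(z_i-z_j))$ converges to a distribution on $\{i,j\}$ with odds $\exp(b\|z_i-z_j\|^2)$. Thus $\overline{\mathcal P}$ contains the full two-item logit model. That model has $\sigma(T)=T+1$, so Theorem 1 shows that $2K-1$ choices are necessary.

Conversely, any one of at most $2K$ distinct points of the simplex can be isolated by a product of at most $2K-1$ affine functions. Their $(2K-1)$-th tensor powers are therefore independent, and $2K-1$ choices suffice. $\square$
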